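# On the intercept and the order in p-norm linear discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask where the p-norm discrimination model of Morenko, Vinel, Yu and Krokhmal places its hyperplane, and what is gained by raising $p$. For equal class weights the answers are as follows. For almost every pair of data sets whose convex hulls share an interior point, the hyperplane recedes to infinity as $p$ grows, so that all points eventually receive one label. An explicit shift of the intercept repairs this. When two distinct classes are supported on the same affinely independent points, the shifted rule is Bayes optimal, whereas the original rule can have $(1+o(1))2^p$ times the Bayes error. For all nonseparable classes with distinct means and at most $N$ points each, the shifted hyperplane attains at least the fraction $(1-1/p)\,\tau/(e^\tau-1)$, $\tau=(\ln N)/p$, of the best error exponent that any hyperplane achieves in classifying sample means. This bound is sharp up to an absolute constant factor for $p\ge2$, and up to a factor $1+o(1)$ as $p\to\infty$, uniformly in $N$.

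## 1 Introduction

Let two classes $\mathcal A,\mathcal B$ of points in $\mathbb R^n$ be given by the rows of matrices $\mathbf A\in\mathbb R^{k\times n}$ and $\mathbf B\in\mathbb R^{m\times n}$, with repetitions allowed, and let $\mathbf a,\mathbf b$ be uniformly random rows. Extending the linear program of Bennett and Mangasarian [4], Morenko, Vinel, Yu and Krokhmal [11] proposed to select an affine function $f(\mathbf x)=\mathbf w^\top\mathbf x-\gamma$ by solving

$$V=\min_{\mathbf w,\gamma}\ \delta_1\big\|(1-f(\mathbf a))_+\big\|_{p_1}+\delta_2\big\|(1+f(\mathbf b))_+\big\|_{p_2},\tag{1}$$

and to classify by the sign of $f$. Here $\|Y\|_p=(\mathsf E|Y|^p)^{1/p}$, $\delta_1,\delta_2>0$, and $p_1,p_2\in(1,\infty)$. Formulation (1) contains both the weighted model and the two-order model of [11]. We call it *balanced* if $\delta_1=\delta_2=1$ and $p_1=p_2=p$. Throughout, it is assumed that

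$$0<V<2\min\{\delta_1,\delta_2\}.\tag{2}$$

The first inequality says that the classes are not linearly separable, and the second that no optimal solution has $\mathbf w=\mathbf 0$. For $\delta_1=\delta_2$, the second holds exactly when the class means differ [11, Theorems 1 and 2].

A nonzero $\mathbf w$ does not yet make a classifier, since the hyperplane must also pass through the right place. We show that it generally does not, and that the solution of (1) contains the information needed to move it. Fix an optimal solution, denote the two summands of (1) by $\xi$ and $\eta$, and define the *corrected intercept*

$$\hat\gamma=\gamma+\frac{\eta-\xi}{\eta+\xi},\qquad h(\mathbf x)=\mathbf w^\top\mathbf x-\hat\gamma.\tag{3}$$

The corrected rule assigns to $\mathcal A$ the halfspace $\hat H=\{h\ge0\}$ if $\xi\le\eta$, and $\hat H=\{h>0\}$ otherwise.

After this correction, the suggestion in [11] that higher orders control the risk of misclassification becomes a theorem about large deviations. In classifying sample means, the worst-case efficiency of the balanced model on classes of size $N$ is asymptotically $\tau/(e^\tau-1)$, where $\tau=(\ln N)/p$. Thus the transition from poor to nearly optimal worst-case behavior occurs at orders proportional to $\ln N$.

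Section 2 compares the two intercepts on single observations. Section 3 establishes the efficiency bound, its sharpness, and the escape of the original hyperplane. Section 4 presents two explicit examples, one of which shows that minimizing the exponential loss can forfeit half of the optimal exponent.

## 2 The corrected intercept: Geometry and classification error

Many linear classifiers can be obtained by growing a convex set around each class until the two sets touch. The sets are ellipsoids in the minimax probability machine [10], reduced convex hulls play a similar role for support vector machines [3, 6], and a general scheme is given in [15]. That the geometric intercept may differ from the one returned by the optimization problem was noticed for $\nu$-SVM in [6]. On the primal side, hinge minimization is related to buffered probabilities [12], whose higher-moment versions are studied in [9, 13]. Our first proposition applies these known ideas to (1).

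For a probability vector $\mathbf u\in\mathbb R^k$ and $1/p+1/q=1$, let

$$D_q(\mathbf u)=\ln k+\frac1{q-1}\ln\sum_iu_i^q,\qquad D_1(\mathbf u)=\sum_iu_i\ln(ku_i)$$

be its Rényi and Kullback–Leibler divergences from the uniform distribution; the same notation is used in $\mathbb R^m$. Recall that $D_1\le D_q$ and that $D_q\to D_1$ as $q\downarrow1$. For affine $g$, Hölder's inequality reads

$$g(\mathbf A^\top\mathbf u)\le e^{D_q(\mathbf u)/p}\,\|g(\mathbf a)_+\|_p.\tag{4}$$

Let $q_i$ be conjugate to $p_i$, and put

$$c_i=p_i\ln(2\delta_i/V)>0,\qquad i=1,2.$$

**Proposition 1** *(i) If $D_{q_1}(\mathbf u)<c_1$, then $\mathbf A^\top\mathbf u\in\hat H$. If $D_{q_2}(\mathbf v)<c_2$, then $\mathbf B^\top\mathbf v\notin\hat H$. In particular, $\mathsf P(\mathbf a\notin\hat H)\le e^{-c_1}$ and $\mathsf P(\mathbf b\in\hat H)\le e^{-c_2}$.*

*(ii) There are probability vectors $\mathbf u^*,\mathbf v^*$ with $D_{q_1}(\mathbf u^*)\le c_1$, $D_{q_2}(\mathbf v^*)\le c_2$ and $\mathbf A^\top\mathbf u^*=\mathbf B^\top\mathbf v^*$. This common point lies on the hyperplane $h=0$.*

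**Proof:** By (3),

$$1-f=2\xi/V-h,\qquad 1+f=2\eta/V+h.\tag{5}$$

Applying (4) to $1-f$ gives

$$h(\mathbf A^\top\mathbf u)\ge\frac{\xi}{\delta_1}\Big(e^{c_1/p_1}-e^{D_{q_1}(\mathbf u)/p_1}\Big).\tag{6}$$

If $D_{q_1}(\mathbf u)<c_1$, the right-hand side is positive unless $\xi=0$, in which case $\hat H$ is closed. Hence $\mathbf A^\top\mathbf u\in\hat H$. The uniform distribution on the misclassified rows of $\mathbf A$, if there are any, has its mean outside $\hat H$ and has divergence $-\ln\mathsf P(\mathbf a\notin\hat H)$, which must therefore be at least $c_1$. The statements for $\mathcal B$ are symmetric.

The first summand of (1) is the maximum of $\sum_iu_i(1-f(\mathbf a_i))$ over $\mathbf u\ge\mathbf 0$ with $(\sum_iu_i^{q_1})^{1/q_1}\le\delta_1k^{-1/p_1}$, and the second has an analogous form. By the minimax theorem, $V$ is the maximum of $\sum u_i+\sum v_j$ over such vectors subject to $\mathbf A^\top\mathbf u=\mathbf B^\top\mathbf v$ and $\sum u_i=\sum v_j$. Dividing an optimal pair by $V/2$ yields $\mathbf u^*,\mathbf v^*$. At their common mean, (6) gives $h\ge0$ and its counterpart for $\mathcal B$ gives $h\le0$. ■

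The next observation will ensure that our examples do not depend on a choice among optimal solutions.

**Proposition 2** *Suppose that $\mathcal A$ and $\mathcal B$ have the same affine hull, and that an optimal $f$ is nonconstant on it, with $f<1$ on $\mathcal A$ and $f>-1$ on $\mathcal B$. Then all optimal solutions coincide with $f$ on this hull.*

**Proof:** By convexity, it suffices to consider an optimal $f'$ close enough to $f$ to satisfy the same strict inequalities. Since $(f+f')/2$ is optimal, Minkowski's inequality is tight for both norms. Thus $1-f'=t(1-f)$ on $\mathcal A$ and $1+f'=t'(1+f)$ on $\mathcal B$ for some $t,t'$. Both identities extend to the affine hull. Their sum is $2=t+t'+(t'-t)f$, whence $t=t'=1$. ■

A basic requirement on a classification method is that it recover the Bayes rule when the values of $f$ are unrestricted. For expectations of a fixed loss this property is well understood [1, 14], but the objective of (1) is not such an expectation. Call the data *saturated* if both classes are supported on the same affinely independent points $\mathbf x_i$, with frequencies $P_i>0$ and $Q_i>0$. The values $f(\mathbf x_i)$ are then arbitrary.

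For a rule assigning a set $S$ to $\mathcal A$, write $R(S)=\mathsf P(\mathbf a\notin S)+\mathsf P(\mathbf b\in S)$. The least possible value is the Bayes error $R^*=\sum_i\min\{P_i,Q_i\}$.

**Theorem 1** *(i) On saturated data, $\hat H$ minimizes $e^{c_1}\mathsf P(\mathbf a\notin S)+e^{c_2}\mathsf P(\mathbf b\in S)$ over all $S\subset\mathbb R^n$. For $p_1=p_2=p$ these costs are proportional to $\delta_1^p$ and $\delta_2^p$, and in the balanced model $R(\hat H)=R^*$.*

*(ii) In the balanced model, let $\rho(p)$ be the supremum of $R(\{f>0\})/R^*$ over saturated data. Then*

$$1<\frac{1+2^{p-1}}{1+(2/3)^{p-1}}\le\rho(p)\le2^p+1,\qquad\lim_{p\to\infty}2^{-p}\rho(p)=1.$$

**Proof:** If $\xi=0$, then $f\ge1$ at every $\mathbf x_i$ and $V\ge2\delta_2$, contrary to (2). Thus $\xi>0$, likewise $\eta>0$, and the objective is differentiable at the optimum. Put $\theta=\xi/V$ and $\varphi_i=(1-f(\mathbf x_i))/2$. Stationarity with respect to $\varphi_i$ reads

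$$e^{c_1}P_i\Big(\frac{\varphi_i}{\theta}\Big)_+^{p_1-1}=e^{c_2}Q_i\Big(\frac{1-\varphi_i}{1-\theta}\Big)_+^{p_2-1}=:\nu_i.\tag{7}$$

The two sides cannot vanish together, so $0<\varphi_i<1$. By (5), $h(\mathbf x_i)=2(\theta-\varphi_i)$, and by (7) this has the sign of $e^{c_1}P_i-e^{c_2}Q_i$. This proves (i).

The definitions of $\xi$ and $\eta$ give $\sum\nu_i\varphi_i=\theta$ and $\sum\nu_i(1-\varphi_i)=1-\theta$, so that

$$\sum_i\nu_i(\varphi_i-\theta)=0.\tag{8}$$

Now let the model be balanced, and put $o_i=\varphi_i(1-\theta)/\big(\theta(1-\varphi_i)\big)$. Then $Q_i/P_i=o_i^{p-1}$. Since $\varphi_i-\theta=\theta(1-\varphi_i)(o_i-1)$, equation (8) becomes

$$\sum_iQ_i(1-\varphi_i)^p(o_i-1)=0.\tag{9}$$

We prove the upper bound for any assignment of the points with $f=0$, so that by symmetry we may take $\theta\le1/2$. The original rule can then be suboptimal only on $J=\{i:\theta<\varphi_i\le1/2\}$. The negative terms of (9) have total magnitude at most $\sum_{o_i\le1}Q_i$, and $(1-\varphi_i)^p\ge2^{-p}$ on $J$. Therefore

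$$\sum_{i\in J,\ o_i\ge2}Q_i\le2^p\sum_{o_i\le1}Q_i,\qquad\text{while}\qquad\sum_{i\in J,\ o_i<2}Q_i\le2^{p-1}\sum_{o_i>1}P_i.$$

Adding these inequalities gives $R-R^*\le\sum_{i\in J}Q_i\le2^pR^*$.

For the lower bound, fix $\theta\in(0,1/2)$ and a small $\varepsilon>0$. On three points take

$$\varphi_1=\varepsilon,\quad\varphi_2=\tfrac12-\varepsilon,\quad\varphi_3\in(\tfrac12,1),\qquad\nu_2=2\theta,\quad\nu_3=\varepsilon,$$

and determine $\nu_1>0$ from (8). Define

$$P_i=\nu_i(\theta/\varphi_i)^{p-1},\qquad Q_i=\nu_i\big((1-\theta)/(1-\varphi_i)\big)^{p-1}.$$

For small $\varepsilon$ one has $\sum P_i>\sum Q_i$ at $\varphi_3=1/2$, and the opposite inequality holds as $\varphi_3\uparrow1$. Choose $\varphi_3$ so that the sums agree, and normalize them to one. By (8), the two norms in (1) are in the ratio $\theta:(1-\theta)$, so the stationarity conditions hold and the $\varphi_i$ are optimal. They are unique by Proposition 2. Optimal solutions for nearby rational frequencies lie in $[0,1]^3$ and hence converge to this one. As no $\varphi_i$ equals $1/2$, it follows that

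$$\rho(p)\ge\lim_{\varepsilon\to0}\frac{Q_1+Q_2+P_3}{Q_1+P_2+P_3}=\frac{1-2\theta+2^p\theta}{1-2\theta+2\theta\big(2\theta/(1-\theta)\big)^{p-1}}.$$

The choice $\theta=1/4$ gives the stated lower bound. For fixed $\theta<1/3$, the right-hand side is asymptotic to $2^p\theta/(1-2\theta)$, and letting $\theta\uparrow1/3$ gives the limit. ■

In particular, $\rho(2)\ge1.8$ and $\rho(4)>6.9$. Both orders lie in the range used in the experiments of [11].

## 3 A large deviations approach to the choice of the order

By Theorem 1, all orders of the corrected balanced model are equally good on saturated data. For single observations and linear $f$, it is known that the ordinary hinge loss is optimal among convex losses, up to a factor of two, for worst-case margin guarantees [2]. The benefit of a large order appears when several observations from one class are averaged before being classified, which is the setting of Chernoff [5].

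### 3.1 Error exponents of the corrected hyperplane

Let $\bar{\mathbf a}_K,\bar{\mathbf b}_K$ be means of $K$ independent copies of $\mathbf a,\mathbf b$. For an open or closed halfspace $H$ define

$$\mathcal E_1(H)=-\lim_{K\to\infty}\tfrac1K\ln\mathsf P(\bar{\mathbf a}_K\notin H),\qquad\mathcal E_2(H)=-\lim_{K\to\infty}\tfrac1K\ln\mathsf P(\bar{\mathbf b}_K\in H).$$

The limits exist in $[0,\infty]$ by supermultiplicativity. Put

$$\mathcal E(H)=\min\{\mathcal E_1(H),\mathcal E_2(H)\},\qquad C=\sup_H\mathcal E(H).$$

Chernoff's theorem [5] states that, for affine $g$ and $I=-\ln\inf_{\lambda\ge0}\mathsf Ee^{-\lambda g(\mathbf a)}$, the probability of $g(\bar{\mathbf a}_K)\le0$ is at most $e^{-KI}$ and has exponent exactly $I$. We also use the Gibbs formula

$$\ln\mathsf Ee^{g(\mathbf a)}=\max_{\mathbf u}\big\{g(\mathbf A^\top\mathbf u)-D_1(\mathbf u)\big\},\tag{10}$$

where $\mathbf u$ ranges over probability vectors. If $\mathbf A^\top\mathbf u\notin H$, the complement of $H$ contains a halfspace $\{g\le0\}$ with $g(\mathbf A^\top\mathbf u)=0$. The two facts, and their counterparts for $\mathcal B$, then give

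$$\mathbf A^\top\mathbf u\notin H\ \Rightarrow\ \mathcal E_1(H)\le D_1(\mathbf u),\qquad\mathbf B^\top\mathbf v\in H\ \Rightarrow\ \mathcal E_2(H)\le D_1(\mathbf v).\tag{11}$$

It is known that optimal moment bounds on a tail probability increase to the Chernoff bound as the order grows [13]. We need a quantitative converse. Let

$$\Phi(t)=\int_0^1e^{ty}\,dy=\frac{e^t-1}{t},\qquad\omega(N,p)=\frac{1-1/p}{\Phi\big((\ln N)/p\big)}.$$

**Proposition 3** *If $0\le X\le N^{1/p}$ and $\mathsf EX^p=1$, then $\mathsf E\exp\big(p\,\omega(N,p)(X-1)\big)\le1$.*

**Proof:** It suffices to show that

$$e^{p\sigma(x-1)}\le1+\sigma(x^p-1)\tag{12}$$

for $\sigma=\omega(N,p)$ and $0\le x\le N^{1/p}$. For fixed $x$, the values $\sigma\ge0$ satisfying (12) form an interval containing zero. It is therefore enough to verify (12) at some $\sigma\ge\omega(N,p)$.

For $x\le1$ take $\sigma=1-1/p$. The two sides agree at $x=1$, and their derivatives in $x$ satisfy $(p-1)e^{(p-1)(x-1)}\ge(p-1)x^{p-1}$. Integration over $[x,1]$ gives (12).

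For $x=e^t$ with $0<t\le(\ln N)/p$ take $\sigma=(1-1/p)/\Phi(t)$. The left-hand side of (12) equals $1+(p-1)t\,\Phi((p-1)t)$, and the right-hand side equals $1+(p-1)t\,\Phi(pt)/\Phi(t)$. The required inequality $\Phi(t)\Phi((p-1)t)\le\Phi(pt)$ is Chebyshev's integral inequality for two increasing functions. ■

**Theorem 2** *For every optimal solution of (1) and every $K\ge1$,*

$$\mathsf P(\bar{\mathbf a}_K\notin\hat H)\le e^{-K\omega(k,p_1)c_1},\qquad\mathsf P(\bar{\mathbf b}_K\in\hat H)\le e^{-K\omega(m,p_2)c_2}.$$

*No halfspace has both $\mathcal E_1>c_1$ and $\mathcal E_2>c_2$. In particular, in the balanced model with $k,m\le N$ and $c=p\ln(2/V)$,*

$$\omega(N,p)\,c\le\mathcal E(\hat H)\le C\le c.\tag{13}$$

**Proof:** If $\xi=0$, then $\mathcal A\subset\hat H$ and the first bound is trivial. Otherwise let $X=\delta_1(1-f(\mathbf a))_+/\xi$. Then $\mathsf EX^{p_1}=1$, and so $X\le k^{1/p_1}$. By (5),

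$$-h(\mathbf a)\le\frac{\xi}{\delta_1}\big(X-e^{c_1/p_1}\big).$$

With $\omega=\omega(k,p_1)$ and $\lambda=p_1\omega\delta_1/\xi$, Proposition 3 yields

$$\mathsf Ee^{-\lambda h(\mathbf a)}\le\exp\big(-p_1\omega(e^{c_1/p_1}-1)\big)\le e^{-\omega c_1}.$$

Chernoff's bound gives the first inequality, and the second is symmetric. Finally, any halfspace either contains or omits the common point of Proposition 1(ii), so by (11) it has $\mathcal E_2\le c_2$ or $\mathcal E_1\le c_1$. ■

Observe that for $\delta_1=\delta_2$ one has $c_1/c_2=p_1/p_2$. The preference between classes that the two orders were meant to express in [11] is thus a target ratio of error exponents.

Since $1/\Phi(t)\ge1-t/2$, we have $\omega(N,p)\ge1-(2+\ln N)/(2p)$. Taking $p$ to be a power of two and applying the representation in [11, Theorem 3], we obtain

**Corollary 1** *Let the classes be nonseparable, with distinct means and $k,m\le N$, and let $0<\varepsilon<1$. A halfspace with $\mathcal E\ge(1-\varepsilon)C$ is obtained by (3) from one second order cone program with $(k+m)\lceil\log_2((2+\ln N)/(2\varepsilon))\rceil$ three-dimensional cones.*

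### 3.2 Sharpness of the bound

For $N\ge2$, let $\mathrm{eff}(N,p)$ be the infimum of $\mathcal E(\hat H)/C$ over all dimensions, all data satisfying (2) with $k,m\le N$, and all optimal solutions of the balanced model. The classes $\{-1,2\}$ and $\{1,-2\}$ are admissible, so $\mathrm{eff}(N,p)\le1$.

**Theorem 3** *Let $\tau=(\ln N)/p$. There is an absolute constant $\kappa$ such that, for all $N\ge2$ and $p\ge2$,*

$$\Big(1-\frac1p\Big)\frac{\tau}{e^\tau-1}\le\mathrm{eff}(N,p)\le\kappa\,\frac{\tau}{e^\tau-1}.$$

*Moreover, $\mathrm{eff}(N,p)=(1+o(1))\,\tau/(e^\tau-1)$ as $p\to\infty$, uniformly in $N$. These statements remain true if $\hat H$ is replaced by the best halfspace with normal $\mathbf w$.*

**Proof:** The lower bound is (13). For the upper bounds we construct planar data consisting of a large group, a small group, and a single outlier.

Let $\mathcal A$ consist of the vertices $\mathbf x_0,\mathbf x_1,\mathbf x_2$ of a triangle, with multiplicities $N-j-1$, $j$, $1$ and corresponding frequencies $P_0,P_1,P_2$. Let $\mathcal B=-\mathcal A$. Put

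$$L=\ln(P_0/P_1),\qquad t_0=1,\qquad t_1=e^{L/(p-1)},\qquad t_2=(N/p)^{1/p},$$

and suppose for now that

$$j\ge1,\qquad P_0\ge\tfrac12,\qquad t_1<t_2,\qquad(1-1/p)L>2\ln3.\tag{14}$$

Choose the triangle so that the barycentric coordinates $u_i$ of the origin are proportional to $P_it_i^{p-1}$. Then $u_0=u_1\le1/2$ and $u_2=u_0/(pt_2P_0)\le1/(pt_2)$. In particular, $u_1\ge(1-1/p)/2$.

First we solve the model. Let $Z=\sum u_it_i$ and $\bar t=\sum P_it_i$. Since $t_i$ and $u_i/P_i$ both increase with $i$, we have $1<\bar t<Z<t_2$. The value vectors of linear functions on the three vertices are exactly those orthogonal to $(u_0,u_1,u_2)$, so there is $\mathbf w$ with $\mathbf w^\top\mathbf x_i=1-t_i/Z$. At $(\mathbf w,0)$, the $\mathbf w$-gradient of each term of (1) is proportional to $\sum u_i\mathbf x_i=\mathbf 0$, and the $\gamma$-derivatives cancel by symmetry. Hence this solution is optimal, and it is unique by Proposition 2. Condition (2) holds because both hulls contain the origin and $\mathbf w^\top\mathsf E\mathbf a=1-\bar t/Z>0$.

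Next we bound the exponent of any halfspace $H$ with normal $\mathbf w$. Let $\mathbf u'$ be the mixture of the uniform distribution on the rows of $\mathbf A$ and the point mass at $\mathbf x_2$, in which the latter has weight

$$\sigma=\frac{Z-\bar t}{t_2-\bar t}\le\frac{Z-1}{t_2-1}=u_2+u_1\frac{t_1-1}{t_2-1}\le\frac{2+p(t_1-1)}{2p(t_2-1)}.$$

The points $\mathbf A^\top\mathbf u'$ and $\mathbf B^\top\mathbf u'$ are both orthogonal to $\mathbf w$, so $H$ gives them the same label. By (11) and convexity of $D_1$,

$$\mathcal E(H)\le D_1(\mathbf u')\le\sigma\ln N.$$

To bound $C$ from below, let $D=\sum u_i\ln(u_i/P_i)$. There is a linear $g$ with $g(\mathbf x_i)=D-\ln(u_i/P_i)$, and it satisfies $\mathsf Ee^{-g(\mathbf a)}=\mathsf Ee^{g(\mathbf b)}=e^{-D}$. Thus $C\ge D\ge u_1L-\ln3$. Combining the estimates, we obtain

$$\Phi(\tau)\,\frac{\mathcal E(H)}{C}\le\frac{e^\tau-1}{p^{-1/p}e^\tau-1}\cdot\frac{2+p\,(e^{L/(p-1)}-1)}{(1-1/p)L-2\ln3}.\tag{15}$$

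It remains to choose $j$. Fix $\ell\ge6$ and take $j=\lfloor N/(1+e^\ell)\rfloor$, so that $L\to\ell$ as $N\to\infty$. Every sequence of pairs $(N,p)$ with $p\ge2$ has a subsequence of one of the following four kinds.

(a) $p\to\infty$ and $\tau\to0$. Then $\Phi(\tau)\,\mathrm{eff}\le\Phi(\tau)\to1$.

(b) $p\to\infty$ and $\tau$ is bounded away from zero. Then $N\to\infty$, $t_1\to1$ and $\liminf t_2>1$, so (14) eventually holds. The right-hand side of (15) tends to $(\ell+2)/(\ell-2\ln3)$. As $\ell$ is arbitrary, $\limsup\Phi(\tau)\,\mathrm{eff}\le1$.

(c) $p$ is bounded and $N\to\infty$. Then $t_1$ is bounded and $t_2\to\infty$. Again (14) eventually holds, and the right-hand side of (15) stays bounded.

(d) Both $p$ and $N$ are bounded. Then $\Phi(\tau)\,\mathrm{eff}\le\Phi(\tau)$ is bounded.

Cases (a) and (b) give the uniform asymptotics, and the four cases together give $\kappa$. The upper estimates hold for every choice of the intercept. ■

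Consequently, for a fixed target efficiency $\tau_0/(e^{\tau_0}-1)$ with $\tau_0>0$, the infimum of the orders $p\ge2$ that guarantee it is $(1+o(1))(\ln N)/\tau_0$ as $N\to\infty$. Any fixed $p\ge2$ has worst-case efficiency of order $N^{-1/p}\ln N$.

### 3.3 The two hyperplanes for large orders

We now show that large orders, which benefit the corrected rule, make the original one constant on the data. For $\theta\in[0,1]$ and $\mathbf s\in\mathbb R^n$ define the continuous convex function

$$\Psi(\theta,\mathbf s)=\max_{\mathbf u}\big\{-\mathbf s^\top\mathbf A^\top\mathbf u-\theta D_1(\mathbf u)\big\}+\max_{\mathbf v}\big\{\mathbf s^\top\mathbf B^\top\mathbf v-(1-\theta)D_1(\mathbf v)\big\}.$$

By (10), for $0<\theta<1$,

$$\Psi(\theta,\mathbf s)=\theta\ln\mathsf Ee^{-\mathbf s^\top\mathbf a/\theta}+(1-\theta)\ln\mathsf Ee^{\mathbf s^\top\mathbf b/(1-\theta)}.$$

**Theorem 4** *Suppose that the convex hulls of $\mathcal A$ and $\mathcal B$ share an interior point and that the means differ. Then $\Psi$ has a unique minimizer $(\theta^*,\mathbf s^*)$, with $\mathbf s^*\neq\mathbf 0$, and optimal solutions of the balanced model satisfy*

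$$p\,\mathbf w\to2\mathbf s^*,\qquad\gamma\to2\theta^*-1,\qquad(V/2)^p\to e^{-C}\qquad(p\to\infty).$$

*The corrected hyperplanes converge to a hyperplane with normal $\mathbf s^*$.*

*For Lebesgue almost all such pairs $(\mathbf A,\mathbf B)$ one has $\theta^*\ne1/2$. In that case the original hyperplane recedes to infinity linearly in $p$, and for all sufficiently large $p$ it gives every data point the same label.*

**Proof:** A common translation of the data leaves $\Psi$ unchanged and alters $\gamma$ by $O(|\mathbf w|)$. We may therefore assume that both hulls contain the ball of radius $r>0$ about the origin. With $N=\max\{k,m\}$ we then have $\Psi\ge2r|\mathbf s|-\ln N$, so a minimizer exists. Since $\Psi(\theta,\mathbf 0)=0$ and $\nabla_{\mathbf s}\Psi(1/2,\mathbf 0)=\mathsf E\mathbf b-\mathsf E\mathbf a\ne\mathbf 0$, every minimizer has $\mathbf s\ne\mathbf 0$.

On a segment of minimizers, both terms of $\Psi$ are affine. Both logarithmic moment generating functions are strictly convex, because each class spans $\mathbb R^n$ affinely. This excludes a nontrivial segment with $\theta\equiv0$ or $\theta\equiv1$. In the interior of any other segment it forces $\mathbf s/\theta$ and $\mathbf s/(1-\theta)$ to be constant, and hence $(\theta,\mathbf s)$ to be constant. The minimizer is therefore unique.

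In the variables $\theta=(1+\gamma)/2$ and $\mathbf s=p\mathbf w/2$, problem (1) amounts to minimizing

$$\Psi_p(\theta,\mathbf s)=\big\|(p\theta-\mathbf s^\top\mathbf a)_+\big\|_p+\big\|(p(1-\theta)+\mathbf s^\top\mathbf b)_+\big\|_p-p.$$

At a minimizer $(\theta_p,\mathbf s_p)$ one has $\Psi_p\le0$. Each norm is at least $N^{-1/p}$ times the largest value of its argument, whence

$$(p\theta_p+r|\mathbf s_p|)_++(p(1-\theta_p)+r|\mathbf s_p|)_+\le pN^{1/p}.$$

It follows that $2r|\mathbf s_p|\le p(N^{1/p}-1)$ and $1-N^{1/p}\le\theta_p\le N^{1/p}$. Thus the minimizers are bounded as $p\to\infty$, and every limit point $(\theta,\mathbf s)$ has $\theta\in[0,1]$. Along the corresponding subsequence, (4) gives, for each $\mathbf u$,

$$\big\|(p\theta_p-\mathbf s_p^\top\mathbf a)_+\big\|_p-p\theta_p\ge e^{-D_q(\mathbf u)/p}\big(p\theta_p-\mathbf s_p^\top\mathbf A^\top\mathbf u\big)-p\theta_p\longrightarrow-\mathbf s^\top\mathbf A^\top\mathbf u-\theta D_1(\mathbf u).$$

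The second term is treated likewise, so $\liminf\Psi_p(\theta_p,\mathbf s_p)\ge\Psi(\theta,\mathbf s)$. On the other hand, $\Psi_p\to\Psi$ pointwise for $0<\theta<1$, because $(1+y/p)^p\to e^y$. Hence $\limsup\min\Psi_p\le\min\Psi$, and $(\theta_p,\mathbf s_p)\to(\theta^*,\mathbf s^*)$. The limit of $(V/2)^p=e^{-c}$ follows from (13).

Next, let $I_1(\mathbf z)=\min\{D_1(\mathbf u):\mathbf A^\top\mathbf u=\mathbf z\}$, and define $I_2$ similarly for $\mathcal B$. The function $\max\{I_1,I_2\}$ is lower semicontinuous and strictly convex on the intersection of the hulls, and by (11) it is at least $C$. By Proposition 1(ii), the corrected hyperplane passes through a point at which this function is at most $c$. Since $c\to C$, these points converge to its unique minimizer. The unit normals also converge, and so do the hyperplanes.

Finally, consider the open set of pairs $(\mathbf A,\mathbf B)$ whose hulls share an interior point. On this set the minimizer $\mathbf s$ of $\Psi(1/2,\cdot)$ is a real analytic function of the data, by the implicit function theorem. So is $F=\partial_\theta\Psi(1/2,\mathbf s)$, and for distinct means $F=0$ is equivalent to $\theta^*=1/2$. It suffices to show that the zero set of $F$ has empty interior, since by analyticity it then has measure zero.

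A nonempty open set of zeros would contain a pair with distinct means. For $0<\theta<1$,

$$\nabla_{\mathbf s}\Psi=\mathbf B^\top\mathbf v-\mathbf A^\top\mathbf u,\qquad\partial_\theta\Psi=D_1(\mathbf v)-D_1(\mathbf u),$$

where $u_i\propto e^{-\mathbf s^\top\mathbf a_i/\theta}$ and $v_j\propto e^{\mathbf s^\top\mathbf b_j/(1-\theta)}$. For our pair, both derivatives vanish at $(1/2,\mathbf s^*)$. Move the origin to $\mathbf A^\top\mathbf u=\mathbf B^\top\mathbf v$, and replace $\mathbf A$ by $t\mathbf A$ with $t\ne1$ close to $1$. At the point $\big(t/(1+t),\,2\mathbf s^*/(1+t)\big)$ the vectors $\mathbf u,\mathbf v$ are the same as before, so both derivatives again vanish. The perturbed pair has $\theta^*=t/(1+t)\ne1/2$, a contradiction.

When $\theta^*\neq1/2$, we have $f\to1-2\theta^*\ne0$ uniformly on bounded sets, and $|\gamma|/|\mathbf w|\sim p\,|2\theta^*-1|/(2|\mathbf s^*|)$. ■

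The proof also shows that $C=\min_{\mathbf z}\max\{I_1(\mathbf z),I_2(\mathbf z)\}$, so $C$ can be computed directly by relative entropy minimization. Theorems 2 and 3 measure how much of this optimum is attained by the second order cone model.

## 4 Two examples

The first example shows that the original rule can become constant at moderate orders. Let

$$\mathcal A=(-1,1,1,1,1),\qquad\mathcal B=-3\mathcal A=(3,-3,-3,-3,-3),$$

and put $t=(4^{1/(p-1)}-1)/(4^{1/(p-1)}+1)$. For $f(x)=(1+tx)/2$ one has $1+f(-3a)=3(1-f(a))$ and $\mathsf E[a(1-ta)^{p-1}]=0$. Hence $f$ is stationary for the balanced model, and it is the unique optimum by Proposition 2.

The original threshold $-1/t$ equals $-5/3$ at $p=2$ and $-3$ at $p=3$. For every $p>3$, all ten points are assigned to $\mathcal A$. Since $\eta=3\xi$, the corrected threshold is $0$ for all $p$, and it attains $C=\ln(5/4)$. Note that for $p<3$ the original threshold misclassifies one point and the corrected threshold two. On data that are not saturated, the correction need not lower the number of misclassified points.

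The second example concerns the exponential loss $\mathsf Ee^{-f(\mathbf a)}+\mathsf Ee^{f(\mathbf b)}$, which underlies boosting [7] and affine detectors [8]. Its optimal normal is obtained by fixing $\theta=1/2$ in $\Psi$, whereas model (1) in the limit also optimizes over $\theta$. This is the classical distinction between the Bhattacharyya and Chernoff bounds. The resulting loss cannot be recovered by adjusting the intercept.

**Proposition 4** *For every $\varepsilon>0$ and all sufficiently large $N$, there are nonseparable planar classes of size $N$ with distinct means such that every halfspace whose normal minimizes the exponential loss has $\mathcal E\le(1/2+\varepsilon)C$.*

**Proof:** Fix $\alpha\in(0,1/2)$. Let $\mathcal A$ contain $N-1$ copies of $(\alpha,0)$ and one rare point $(\alpha-1,0)$. Let $\mathcal B$ contain $N-1$ copies of $(0,\alpha-1)$ and one rare point $(0,\alpha)$. The halfspace $\{x_2\ge0\}$ never errs on $\mathcal A$, and it errs on $\mathcal B$ only if the rare point makes up at least a fraction $1-\alpha$ of the sample. Thus $C\ge(1-\alpha+o(1))\ln N$.

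The exponential loss is minimized at

$$w_1=\ln\frac{(N-1)\alpha}{1-\alpha},\qquad w_2=\ln\frac{(N-1)(1-\alpha)}{\alpha}.$$

In each class, give the rare point the weight $\sigma=(\alpha w_1+(1-\alpha)w_2)/(w_1+w_2)$, which tends to $1/2$, and spread the remaining weight evenly. The two weighted means have the same inner product with $\mathbf w$, and both divergences equal $(1/2+o(1))\ln N$. By (11), $\mathcal E/C\le1/(2-2\alpha)+o(1)$ for every halfspace with normal $\mathbf w$. It remains to take $\alpha$ small. ■

By comparison, (13) guarantees the corrected balanced model an efficiency above $0.58\,(1-1/p)$ once $p\ge\ln N$, and an efficiency tending to one as $p/\ln N\to\infty$.
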